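# CRITICAL SMOOTHNESS OF SPHERICAL KERNELS FOR UNIFORM CONVERGENCE RATES UNDER $k$-WISE INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier proof of the uniform rate $n^{-1/2}h^{-s}$ for kernel estimates in dimension $s$ uses only the joint laws of pairs of observations. We study how far the joint laws of $k$ observations can improve it, for even $k$. The data are stationary and $k$-wise independent, with bounds on the design density and on conditional moments, and $\rho_n=n^{-1/2}h^{-s/2-s/k}\to0$. We prove that the kernel proportional to $(1-|u|^2)_+^\nu$ has worst-case uniform stochastic error of order $\rho_n$ if and only if $\nu>s/k-1/2$. Below this index a power of $\rho_n$ is lost. We find that power exactly for all admissible bandwidths when $k=2$, and for a range of bandwidths when $k\ge4$. In particular, the spherical Epanechnikov kernel attains $\rho_n$ exactly when $s<3k/2$, while the product Epanechnikov kernel attains it in every dimension.

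2020 Mathematics Subject Classification: Primary 62G08, Secondary 62G20, 60E15.

Keywords and phrases: kernel estimate, $k$-wise independence, uniform convergence rate, lower bound, Epanechnikov kernel.

## 1. Introduction

Many nonparametric and semiparametric procedures need a uniformly accurate estimate of a conditional mean

$$m(x,\theta)=E(G(Z,\theta)\mid X=x),\tag{1}$$

where $Z=(Y,X)$, $X\in R^s$, and $G$ is known. For $\alpha$-mixing data, Han, Zhang, Feng and Zhang [7] bound the uniform stochastic error of the kernel estimate by $O_p(n^{-1/2}h^{-s})$. Their argument is the Fourier method of Parzen [14] and Bierens [3]. It uses dependence only through covariances. It also needs the kernel to have an integrable Fourier transform, which is not among the conditions of [7].

Two improvements suggest themselves. One may use moments of order $k>2$ to get a better rate, and one may try to cover the usual spherical kernels, whose transforms are not integrable in high dimension. We determine limits on both in the case most favourable to a moment argument, where any $k$ observations are exactly independent. The rate improves to $n^{-1/2}h^{-s/2-s/k}$ and no further. A spherical kernel attains it only if it vanishes fast enough at the edge of its support.

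This dependence on the kernel is absent from the usual theory. For independent data, all the spherical kernels below give the density estimate the same rate [6]. Hansen [8] obtains $(\log n/(nh^s))^{1/2}$ for Lipschitz kernels, using bounded joint densities and fast mixing between the whole past and future. Johannes and Subba Rao [9] assume mixing of pairs only, and study mean squared errors.

The closest lower bounds that we know are combinatorial. The largest bucket of a $k$-wise independent hash function can have size of order $n^{1/k}$ ([1] for $k=2$, [10] in general), and our bound for smooth kernels is the analogue of this fact. A logarithmic loss for pairwise independent random walks [11] parallels our case $s=1$, $k=2$, $\nu=0$. Stationary $k$-wise independent counterexamples to the central limit theorem are in [5].

Our contribution is the critical index for every $k$ and the loss below it. The main tool is Lemma 2, which hides many overlapping perturbations inside an exactly $k$-wise independent law. Its last step uses the known idea of repairing almost independent signs [2, 13].

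## 2. Estimation and Main Result

Fix $\theta$, the law $P$ of $Z$, an even integer $k\ge2$, and a compact set $\mathbf X\subset R^s$ with nonempty interior. Write $G=G(Z,\theta)$, $G_t=G(Z_t,\theta)$ and $h=h_n$, and let $f$ be the density of $X$. The estimates are

$$\hat f(x)=\frac1{nh^s}\sum_{t=1}^nK\Big(\frac{X_t-x}h\Big),\qquad \hat g(x)=\frac1{nh^s}\sum_{t=1}^nG_tK\Big(\frac{X_t-x}h\Big),\qquad \hat m=\hat g/\hat f.$$

For $\nu\ge0$, let $K_\nu$ be the probability density proportional to $(1-|u|^2)^\nu1\{|u|<1\}$. Thus $K_0$ is the uniform kernel and $K_1$ is the spherical Epanechnikov kernel. Put

$$\rho_n=n^{-1/2}h^{-s/2-s/k},\qquad \nu_*=\frac sk-\frac12,\qquad T_n=\rho_n^{-1/(\nu_*+1)},\qquad U_n=\Big(\frac{nh^s}{\log n}\Big)^{1/s}.$$

**Conditions:**

C1. $\{Z_t\}$ is strictly stationary with marginal law $P$, and any $k$ of its terms are independent.

C2. $E(|G|^k\mid X=x)\le c_2$ on $R^s$, and $E(|G|\mid X=x)\ge c_1>0$ on $\mathbf X$.

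C3. $f\le c_2$ on $R^s$, and $f\ge c_1$ on a neighbourhood of $\mathbf X$.

C4. One of the following holds:

- (a) $K=K_\nu$ with $\nu>\nu_*$, or $K$ is a continuous probability density supported in $[-1,1]^s$ with integrable Fourier transform;
- (b) $K=K_\nu$ with $\nu=\nu_*$;
- (c) $K=K_\nu$ with $\nu<\nu_*$.

C5. $\rho_n\to0$ and $h_n\le h_0$, where $h_0<1/2$ is a small constant depending on $P$ and $\mathbf X$.

For $k=2$, $\rho_n$ is the stochastic rate of [7], and $\rho_n\to0$ is their condition $nh^{2s}\to\infty$. The choice $G=1$ satisfies C2, so all results on $\hat g$ apply to $\hat f$.

Define

$$D_n=\sup_{x\in\mathbf X}|\hat g(x)-E\hat g(x)|,\qquad W_n=\sup ED_n,$$

where the second supremum is over all sequences satisfying C1. The lower and upper rates are as follows.

| Case | Lower rate $\ell_n$ | Upper rate $\Lambda_n$ |
|---|---|---|
| (a) | $\rho_n$ | $\rho_n$ |
| (b), $k=2$ | $\rho_n\log(1/\rho_n)$ | $\rho_n\log(1/\rho_n)$ |
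| (b), $k\ge4$ | $\rho_n\log^{1/k}(1/\rho_n)$ | $\rho_n\log(1/\rho_n)$ |
| (c) | $\rho_n\min(T_n,U_n)^{\nu_*-\nu}$ | $\rho_nT_n^{\nu_*-\nu}=\rho_n^{(\nu+1)/(\nu_*+1)}$ |

The letters $c,C$ denote positive constants that do not depend on $n$, $h$ or the sequence.

**Lemma 1.** *Under* C1-C5, *$(ED_n^k)^{1/k}\le C\Lambda_n$ for all large $n$.*

**Lemma 2.** *There are $A,\lambda>0$, depending only on $k$, with the following property. Let $n\ge2$ and $M\ge A\log n$, and partition $\{1,\dots,n\}$ into nonempty groups $I_1,\dots,I_v$ of size at most $M$. Let $\psi_1,\dots,\psi_N\in[-1,1]^v$ and a probability vector $(\pi_i)$ with positive entries satisfy*

$$M\sum_i\pi_i^{2/k}\langle\psi_i,z\rangle^2\le|z|^2\qquad(z\in R^v).\tag{2}$$

*Let $\mu_i$ be the law of $n$ independent signs, those in $I_j$ having mean $\psi_i(j)$. Then there is a law $\mu$ of $(k+1)$-wise independent fair signs such that $\mu\ge\lambda\sum_i\pi_i\mu_i$.*

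For the next lemma, fix two disjoint cubes $B,B'\subset\mathbf X$. Given $r>0$, let $\bar\psi$ be obtained by averaging $\psi$ over each cell of the cubic grid of side $r$.

**Lemma 3.** *Under* C2 *and* C3 *there are $c_0,\gamma>0$ such that the following holds for large $n$. Let $r\le1$ and $nr^s\ge\log n$. Let square integrable functions $\psi_1,\dots,\psi_N:R^s\to[-1,1]$ and a positive probability vector $(\pi_i)$ satisfy*

$$n\sum_i\pi_i^{2/k}\Big(\int\psi_iu\Big)^2\le c_0\int u^2\qquad(u\in L^2(R^s)).\tag{3}$$

*Then there are probability laws $P_i\le2P$ with*

$$\int G\,F(x)\,d(P_i-P)=\gamma\int\bar\psi_iF\,dx\quad\text{for all bounded }F\text{ vanishing outside }B,\tag{4}$$

*and a $(k+1)$-wise independent law $Q$ of $(Z_1,\dots,Z_n)$ with marginals $P$, such that $Q\ge\lambda\sum_i\pi_iQ_i$. Here each $Q_i\le P_i^{\otimes n}$ is a measure of mass at least $1-1/n$.*

**Theorem 1.** *Under* C2-C5, *for all large $n$,*

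$$c\,\ell_n\le W_n\le C\Lambda_n.$$

*The lower bound is achieved by a sequence, depending on $n$, that is $(k+1)$-wise independent and geometrically $\alpha$-mixing. In particular, for $K=K_\nu$,*

$$W_n=O(\rho_n)\iff\nu>\frac sk-\frac12.$$

*In case* (c) *we always have $W_n\ge c\rho_n^{1-(\nu_*-\nu)/s}$. If also $T_n=O(U_n)$, which is automatic for $k=2$, then $W_n\asymp\rho_n^{(\nu+1)/(\nu_*+1)}$.*

**Corollary 1.** *Assume* C2, C3 *and* C5. *The product Epanechnikov kernel has $W_n\asymp\rho_n$ in every dimension. The spherical one has $W_n\asymp\rho_n$ if and only if $s<3k/2$, and for $k=2$ it has*

$$W_n\asymp\begin{cases}n^{-1/2}h^{-s},&s\le2,\\ n^{-1/2}h^{-s}\log(nh^{2s}),&s=3,\\ (nh^{2s})^{-2/(s+1)},&s\ge4.\end{cases}$$

**Theorem 2.** *Assume* C2-C5, *and in case* (a) *assume $h_n\to0$. For every positive sequence $\epsilon_n\to0$ there is a single strictly stationary, $\alpha$-mixing, $(k+1)$-wise independent sequence with marginal law $P$ such that*

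$$\limsup_n\Pr(D_n>\epsilon_n\ell_n)>0.$$

*Hence, for $K=K_\nu$, the bound $D_n=O_p(\rho_n)$ holds for every sequence satisfying* C1 *if and only if $\nu>\nu_*$.*

**Corollary 2.** *Under* C1-C5, *$\sup_{\mathbf X}|\hat m-E\hat g/E\hat f|=O_p(\Lambda_n)$. If $m(\cdot,\theta)\equiv0$, Theorem 2 also holds with $\sup_{\mathbf X}|\hat m-m|$ in place of $D_n$.*

**Remark.** For $k=2$ the index $\nu_*=(s-1)/2$ is the classical Bochner-Riesz index, above which $K_\nu$ has an integrable Fourier transform. For $k\ge4$ that integrability is no longer the criterion. Since C5 allows a fixed $h$, the case $\nu=0$, $G=1$ describes the empirical measure on translates of a small ball. Its worst expected uniform deviation is $O(n^{-1/2})$ exactly when $k>2s$.

For $h=n^{-\tau}$ with $\tau>0$, the two bounds in case (c) agree when

$$\frac1s-\frac2{k(s-1)}<\tau<\frac k{s(k+2)}.$$

For $K_1$ and $k=2,4$, this range contains the bandwidth that balances $W_n$ against a bias of order $h^2$. For $k=2$ and $s\ge4$ the balanced rate is $n^{-2/(3s+1)}$, against $n^{-1/(s+2)}$ for the product kernel. For $k=4$ and $s\ge7$ it is $n^{-2/(2s+1)}$, against $n^{-4/(3s+8)}$.

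For $k\ge4$ we do not determine the power of the logarithm in case (b), or the exact order in case (c) when $T_n/U_n$ is unbounded. Also, the mixing constants in Theorem 1 depend on $n$, and Theorem 2 gives no mixing rate. The lower bounds therefore limit every argument that uses only the joint laws of at most $k+1$ observations, as the argument of [7] does. They do not exclude better bounds drawn from a mixing rate for the whole past and future.

## 3. Proof

Write $\rho=\rho_n$, and take $n$ large enough that $\rho\le1$. Then $nh^s\ge\rho^{-2}$ and $nh^s\ge h^{-2s/k}$. The second inequality gives $nh^s\ge n^{2/(k+2)}$, so $nh^s/\log n\ge c(nh^s)^{1/2}\ge c/\rho$. Since $1/2<\nu_*+1\le s$, we obtain

$$T_n\le nh^s,\qquad \min(T_n,U_n)\ge c\rho^{-1/s}.\tag{5}$$

A tilde denotes the Fourier transform. For a smooth function $F$ on a cube $\mathcal Q$ of side $l$, applying the fundamental theorem of calculus in each coordinate gives

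$$\sup_{\mathcal Q}|F|\le\sum_{\beta\in\{0,1\}^s}l^{|\beta|-s}\int_{\mathcal Q}|\partial^\beta F|.\tag{6}$$

**Proof of Lemma 1.** Let $S_F(x)$ be $\hat g(x)-E\hat g(x)$ with $F$ in place of $K$. Since $k$ is even, C1 implies that the $k$-th moment of a centred sum is the same as for independent data. So Rosenthal's inequality [15] applies:

$$E\Big(\sum\xi_t\Big)^k\le C\Big(\sum E\xi_t^2\Big)^{k/2}+C\sum E\xi_t^k$$

for centred functions $\xi_t$ of $Z_t$. If $|F|\le1$ and $F$ is supported in a set of volume at most $V$, where $nh^sV\ge1$, then C2 and C3 give

$$\|S_F(x)\|_k\le C\big(V/(nh^s)\big)^{1/2}.\tag{7}$$

First suppose that $\tilde K$ is integrable. Cover $\mathbf X$ by $Ch^{-s}$ cubes $\mathcal Q$ of side $h$. For $x\in\mathcal Q$,

$$K\Big(\frac{X-x}h\Big)=1\{X\in3\mathcal Q\}(2\pi)^{-s}\int\tilde K(t)e^{it'(X-x)/h}\,dt,$$

where $3\mathcal Q$ is the concentric cube of side $3h$. Apply (7) to the real and imaginary parts for each $t$. Minkowski's inequality yields $\|\sup_{\mathcal Q}|S_K|\|_k\le C(nh^s)^{-1/2}$. Summing $k$-th powers over the cubes gives $\|D_n\|_k\le C\rho$.

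Next let $F(u)=F_0(R(1-|u|^2))$, where $F_0\in C_c^\infty(-2,2)$ is fixed and $1\le R\le nh^s$. Its support has volume at most $C/R$, and $|\partial^\beta F|\le CR^{|\beta|}$. Using (6) and (7) on $C(R/h)^s$ cubes of side $h/R$, we get

$$\big\|\sup_{\mathbf X}|S_F|\big\|_k\le C(R/h)^{s/k}(Rnh^s)^{-1/2}=C\rho R^{\nu_*}.\tag{8}$$

The same bound holds with $|G|$ in place of $G$.

Choose $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and set $\chi_R(u)=\chi(R(1-|u|^2))$. Let $T$ be the largest power of two not exceeding $T_n$. Then

$$K_\nu=\sum_{R=1,2,4,\dots,T/2}K_\nu(\chi_R-\chi_{2R})+K_\nu\chi_T.$$

Each summand is a constant times $R^{-\nu}F_0(R(1-|u|^2))$, with $F_0(y)=y_+^\nu(\chi(y)-\chi(2y))$, so (8) applies to it.

The last term lies between $0$ and $CT^{-\nu}\chi_T$, and $h^{-s}E[|G|\chi_T((X-x)/h)]\le C/T$. By (8) for $|G|$, this term contributes at most $CT^{-\nu}(\rho T^{\nu_*}+T^{-1})$. As $T^{-1}\le C\rho T^{\nu_*}$, we conclude that

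$$\|D_n\|_k\le C\rho\sum_{R=1,2,4,\dots,T}R^{\nu_*-\nu}\le C\Lambda_n.\qquad\square$$

**Proof of Lemma 2.** Constants in this proof depend only on $k$. For a law $\mu$ of signs, write $\mu[S]=E_\mu\prod_{t\in S}\varepsilon_t$. We mix $\sum\pi_i\mu_i$ with other laws so as to cancel all these moments for $1\le|S|\le k$.

*Step 1: small moments can be prescribed.* We claim that

$$\text{if }\sum_{1\le|S|\le k}a_S^2\le9^{-k},\text{ then some law has }\mu[S]=a_S\text{ for all }1\le|S|\le k.\tag{9}$$

For a multilinear polynomial $q$ of degree at most $k$ in independent fair signs, Bonami's inequality [12, Chapter 9] states that $\|q\|_4\le3^{k/2}\|q\|_2$. With Hölder's inequality this gives $\|q\|_2\le3^k\|q\|_1$. If $q_S$ are the coefficients of $q$, the functional $q\mapsto\sum_{S\ne\emptyset}a_Sq_S$ therefore has norm at most one for $\|\cdot\|_1$. By the Hahn-Banach theorem it is represented by a function $\varphi$ with $|\varphi|\le1$ and mean zero. The density $1+\varphi$ proves (9).

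Let $H_j$ be the Hermite polynomials, defined by $e^{xz-z^2/2}=\sum_jH_j(x)z^j/j!$. The same argument works for the standard normal law, since all norms on the univariate polynomials of degree at most $k$ are equivalent. Thus there is $\kappa\in(0,1)$ such that, for $1\le d\le k$ and $|a|\le\kappa$, some variable $\zeta$ has density at most twice the normal density and satisfies

$$EH_j(\zeta)=a1\{j=d\},\qquad1\le j\le k.\tag{10}$$

Decrease $\kappa$ so that $\sum_{j=1}^k(2\kappa)^{2j}H_j(0)^2\le9^{-k}$.

*Step 2: orders $d\le k/2$.* Put $u_i=M^{1/2}\pi_i^{1/k}\psi_i$. By (2), the matrix $\Sigma=\sum_iu_iu_i'$ is at most the identity. Let $\beta(S)=(|S\cap I_j|)_{j\le v}$. For $|S|=d$, the corresponding moment of $\sum\pi_i\mu_i$ is

$$p(S)=M^{-d/2}\sum_i\pi_i^{1-d/k}u_i^{\beta(S)}.$$

The Gram matrix $(\langle u_i,u_{i'}\rangle)$ has operator norm at most one. Its entrywise $d$-th power is a principal submatrix of its $d$-th tensor power, so it also has norm at most one. Each $d$-tuple of groups contains at most $M^d$ tuples of indices. Hence, for $1\le d\le k/2$,

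$$\sum_{|S|=d}p(S)^2\le\Big|\sum_i\pi_i^{1-d/k}u_i^{\otimes d}\Big|^2\le\sum_i\pi_i^{2-2d/k}\le1.\tag{11}$$

*Step 3: orders $k/2<d\le k$.* Fix such a $d$. Take independent variables $\zeta_i$ satisfying (10) with $a=a_i=-\kappa\pi_i^{1-d/k}$, and an independent standard normal vector $\Gamma\in R^v$. Set

$$w=\sum_i\zeta_iu_i+(I-\Sigma)^{1/2}\Gamma.$$

As $z\to0$,

$$Ee^{\langle z,w\rangle-|z|^2/2}=\prod_i\Big(1+\frac{a_i}{d!}\langle z,u_i\rangle^d+O(|z|^{k+1})\Big)=1+\sum_i\frac{a_i}{d!}\langle z,u_i\rangle^d+O(|z|^{k+1}).$$

The cross terms go into the remainder because $2d>k$. Writing $H_\beta(w)=\prod_jH_{\beta_j}(w_j)$ and comparing coefficients, we find

$$EH_\beta(w)=1\{|\beta|=d\}\sum_ia_iu_i^\beta,\qquad1\le|\beta|\le k.\tag{12}$$

We now turn $w$ into signs. Put $\delta=\kappa M^{-1/2}$. By (9) and the choice of $\kappa$, each group carries signs $\eta_t$ with

$$E\prod_{t\in S}\eta_t=(2\delta)^{|S|}H_{|S|}(0)\qquad(S\subset I_j,\ |S|\le k).$$

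Take these independently for different groups, and independently of $w$. The identity $H_l(x)=\sum_j\binom ljH_j(0)x^{l-j}$ gives, for such $S$,

$$E\Big[\prod_{t\in S}(\eta_t/2+\delta w_j)\,\Big|\,w\Big]=\delta^{|S|}H_{|S|}(w_j).$$

Let $\mathcal E=\{\delta\max_j|w_j|\le1/2\}$. Given $(w,\eta)$, draw independent signs $\varepsilon_t$. For $t\in I_j$, their mean is $\eta_t/2+\delta w_j$ on $\mathcal E$ and zero off $\mathcal E$. Call the resulting law $\mu^{(d)}$. By (12), for $1\le|S|\le k$,

$$\mu^{(d)}[S]=\delta^{|S|}E[H_{\beta(S)}(w)1_{\mathcal E}]=-\kappa^{d+1}p(S)1\{|S|=d\}+e_d(S),\tag{13}$$

where $e_d(S)=-\delta^{|S|}E[H_{\beta(S)}(w)1_{\mathcal E^c}]$.

Since $d\ge2$, the $\zeta_i$ are centred, and their density bound makes them uniformly subgaussian. Also $\sum_iu_i(j)^2\le1$. So each $w_j$ is subgaussian with an absolute constant. It follows that $EH_\beta(w)^2\le C$ for $|\beta|\le k$, and that $\Pr(\mathcal E^c)\le2ne^{-cM}$. By the Cauchy-Schwarz inequality,

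$$\sum_Se_d(S)^2\le Cn^{k+1}e^{-cM}\le1$$

when $A$ is large enough.

*Step 4: the mixture.* Consider the positive measure

$$\sum_i\pi_i\mu_i+\sum_{k/2<d\le k}\kappa^{-d-1}\mu^{(d)}.$$

By (11) and (13), its moments of orders $1,\dots,k$ form a vector of Euclidean norm at most a constant $C_k$. By (9), we can cancel this vector by adding $3^kC_k$ times a probability law. The total mass then depends only on $k$. Normalize, and average the result with its image under $\varepsilon\mapsto-\varepsilon$. This also removes the moments of the odd order $k+1$, and gives the required $\mu$. $\square$

**Proof of Lemma 3.** On $B$, the function $g_1(x)=f(x)E(|G|\mid X=x)$ lies between two positive constants. Define probability laws

$$dP_+=\kappa_1\frac{1_B(x)}{g_1(x)}\,dP,\qquad P_-=P(\,\cdot\mid X\in B'),$$

where $\kappa_1$ is a normalizing constant. For a small $p_0>0$ we can write $P=p_0P_++p_0P_-+(1-2p_0)P_0$, with $P_0$ a probability law.

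Generate independent pairs $(Z_t^+,Z_t^-)$ as follows. With probability $2p_0$, call $t$ *active* and draw the pair from $P_+\otimes P_-$. Otherwise draw $Z_t^+=Z_t^-$ from $P_0$. Let $\sigma_t\in\{-1,1\}$ be the sign of $G(Z_t^+,\theta)$, with $\sigma_t=1$ at zero. Given further signs $\varepsilon_t$, put $Z_t=Z_t^+$ if $\varepsilon_t=\sigma_t$, and $Z_t=Z_t^-$ otherwise.

We use two conditional laws for the signs, given the pairs and the active set. If the signs are fair and $(k+1)$-wise independent, then the $Z_t$ are $(k+1)$-wise independent with law $P$. If the signs are independent with means $\bar\psi_i(X_t^+)1\{t\text{ active}\}$, then the $Z_t$ are independent with a common law $P_i\le2P$. In the second case, for $F$ vanishing outside $B$,

$$\int GF\,d(P_i-P)=p_0\int|G|\,\bar\psi_iF\,dP_+=p_0\kappa_1\int\bar\psi_iF\,dx.$$

This is (4).

Group the active indices by the grid cell containing $X_t^+$. Make each inactive index a group of its own, with mean zero for every $i$. Put $M=nr^s/c_0$. Applying (3) to step functions on the grid gives (2).

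The number of active indices in a cell is binomial with mean at most $2c_2nr^s$, and at most $Cn$ cells meet $B$. For small $c_0$ we have $M\ge A\log n$, and Chernoff's bound shows that some group has more than $M$ elements with probability at most $Cn2^{-M}\le1/n$. On that event use independent fair signs. Otherwise use the law from Lemma 2. This defines $Q$. Finally, let $Q_i$ be the law of the sample generated with the $i$-th biased signs, restricted to the event that no group has more than $M$ elements. $\square$

**Proof of Theorem 1.** The upper bound is Lemma 1. For the lower bound, Steps 1-3 construct functions to which Lemma 3 applies, and points $x_i\in B$ such that $K((\cdot-x_i)/h)$ vanishes outside $B$ and

$$h^{-s}\int\bar\psi_i(x)K\Big(\frac{x-x_i}h\Big)dx\ge c\,\ell_n\qquad\text{for every }i.\tag{14}$$

Below, $a>0$ is a sufficiently small constant.

*Step 1: case* (a). Take $r=2h$. Let the $x_i$ be the centres of the $N\asymp h^{-s}$ cells inside $B$. Let $\psi_i$ be $a\rho$ times the indicator of the $i$-th cell, and let $\pi_i=1/N$. The left side of (3) is at most

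$$nN^{-2/k}a^2\rho^2(2h)^s\int u^2\le Ca^2\int u^2.$$

The left side of (14) equals $a\rho$.

*Step 2: oscillating shells.* Now let $K=K_\nu$. The function $y^\nu1\{y>0\}$ is not a polynomial on $(-1,1)$, so its $s$-th distributional derivative is nonzero. Hence there is $b_0\in C_c^\infty(-1,1)$ such that $b=b_0^{(s)}$ satisfies $\int_0^1y^\nu b(y)\,dy>0$. For powers of two $R\ge4$, define

$$\phi_R(u)=|u|^{1-s}b(R(1-|u|)).$$

Polar coordinates give

$$\int\phi_RK_\nu=cR^{-\nu-1}\int_0^1y^\nu(2-y/R)^\nu b(y)\,dy.$$

Average $\phi_R$ over any cubic grid of side at most $c_3/R$, where $c_3$ is small. This changes it by at most $Cc_3$, and only on the shell $||u|-1|\le2/R$. That shell has volume at most $C/R$, and $K_\nu\le CR^{-\nu}$ on it. So we can fix $c_3$ and $R_0\ge4$ such that every such average satisfies

$$\int\bar\phi_RK_\nu\ge cR^{-\nu-1}\qquad(R\ge R_0).\tag{15}$$

We next show that

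$$|\tilde\phi_R(t)|\le CR^{-(s+1)/2}\min\{|t|/R,\ (R/|t|)^{2s}\}.\tag{16}$$

Let $\Omega(y)=\int_{S^{s-1}}e^{iy\omega_1}d\omega$. The Fourier transform of a smooth density on the sphere is $O(|t|^{-(s-1)/2})$ [16, Chapter VIII, Section 3]. Thus $|\Omega^{(j)}(y)|\le C_jy^{-(s-1)/2}$ for $y>0$ and $j\ge0$. For $s=1$ this is immediate from $\Omega(y)=2\cos y$. We have

$$\tilde\phi_R(t)=\int_0^\infty b(R(1-y))\,\Omega(y|t|)\,dy.$$

Integrating by parts $s$ times bounds this by $CR^{-1}(|t|/R)^s|t|^{-(s-1)/2}$, which proves (16) for $|t|\le R$.

For $|t|\ge R$, use the iterated Laplacian $\Delta^s\phi_R$. It is radial, bounded by $CR^{2s}$, and supported in $||u|-1|\le1/R$. Polar coordinates therefore give $|t|^{2s}|\tilde\phi_R(t)|\le CR^{2s-1}|t|^{-(s-1)/2}$, which completes the proof of (16).

By (6) and Plancherel's theorem,

$$\sum_{y\in R^{-1}\mathbb Z^s}|F(y)|^2\le CR^s\int(1+|t|/R)^{2s}|\tilde F(t)|^2dt.\tag{17}$$

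Take $F=\phi_R*u$. By (16), the right side is at most

$$CR^{-1}\int\min(|t|/R,R/|t|)^2|\tilde u(t)|^2dt.$$

Multiply by $R$, sum over powers of two, and rescale by $h$. This gives

$$\sum_RR\sum_{y\in R^{-1}\mathbb Z^s}\Big(\int\phi_R(x/h-y)u(x)\,dx\Big)^2\le Ch^s\int u^2.\tag{18}$$

So the shells behave like an orthogonal system, although they overlap heavily.

*Step 3: cases* (b) *and* (c). Choose a set $\mathcal R$ of scales as follows.

- In case (c), it consists of the largest power of two not exceeding $c_3\min(T_n,U_n)$.
- In case (b), it consists of all powers of two in $[R_0,\rho^{-1/(2s)}]$.

Let $J=|\mathcal R|$, $R_1=\max\mathcal R$ and $r=c_3h/R_1$. By (5), for large $n$ all the scales are at least $R_0$, and $R_1\le c_3U_n$. The latter is the condition $nr^s\ge\log n$.

Let $B_0$ be the cube concentric with $B$ and of half its side. The indices are $i=(R,y)$, where $R\in\mathcal R$, $y\in R^{-1}\mathbb Z^s$ and $hy\in B_0$. There are $N_R\asymp(R/h)^s$ indices at scale $R$. Set

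$$x_i=hy,\qquad\pi_i=\frac1{JN_R},\qquad\psi_i(x)=a_R\phi_R(x/h-y),\qquad a_R=a\rho J^{1/k}R^{\nu_*+1}.$$

In case (c) we have $a_R\le a$, and in case (b) we have $a_R\le aJ^{1/k}\rho^{1/2}\to0$. Hence $|\psi_i|\le1$. Also $n\pi_i^{2/k}a_R^2\le Ca^2Rh^{-s}$, so (18) gives (3). By (15), the left side of (14) is at least $c\rho J^{1/k}R^{\nu_*-\nu}$. This proves (14) in case (c), and in case (b) with $k\ge4$.

In case (b) with $k=2$, we place all scales at the same centre. Put

$$\Phi=\sum_{R\in\mathcal R}R^{(s+1)/2}\phi_R,\qquad\psi_y(x)=a\rho\,\Phi(x/h-y),$$

for $y\in R_1^{-1}\mathbb Z^s$ with $x_y=hy\in B_0$, and use equal weights. Then $|\psi_y|\le Ca\rho^{1/2}\le1$. By (16), $|\tilde\Phi(t)|\le C\min\{1,(R_1/|t|)^{2s}\}$. So (17) bounds the left side of (3) by

$$Cn(h/R_1)^sa^2\rho^2h^sR_1^s\int u^2=Ca^2\int u^2.$$

Since $\nu+1=(s+1)/2$, (15) bounds the left side of (14) below by $c\rho J$, as required.

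*Step 4: a stationary sequence.* Suppose we are given block types $j=0,1,\dots$, with lengths $L_j$ and positive weights $q_j$ summing to one, where $L_0=1$ and $q_0=1/2$. Each type has a $(k+1)$-wise independent block law with marginals $P$.

Divide the integers into blocks by a stationary renewal process. The types are drawn with probabilities $\bar Lq_j/L_j$, where $\bar L=(\sum_jq_j/L_j)^{-1}\le2$. A block of type $j$ then starts at a given time with probability $q_j/L_j$. Given the division, fill the blocks independently from their laws. The resulting sequence is strictly stationary and $(k+1)$-wise independent, with marginal law $P$.

The type of the current block and the position within it form a stationary, irreducible, aperiodic Markov chain on a countable set. Such a chain is $\alpha$-mixing, and geometrically so if the set is finite [4, Section 3]. Given this chain, the observations up to time $0$ and those from time $l$ on are independent, unless $0$ and $l$ share a block. Their conditional laws depend only on the chain up to time $0$ and from time $l$ on, respectively. Thus

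$$\alpha_Z(l)\le\alpha_{\rm chain}(l)+\Pr(0\text{ and }l\text{ share a block})\to0.$$

Suppose that $L_j=\lfloor q_jn/2\rfloor\ge1$ for some $j\ge1$. Let $N_j^*$ count the blocks of type $j$ starting in $[1,\lceil n/2\rceil]$. They all lie inside $[1,n]$, and $EN_j^*\ge1$. Two specified times both start such a block with probability at most $2(q_j/L_j)^2$. Therefore $E(N_j^*)^2\le3(EN_j^*)^2$, and

$$\Pr([1,n]\text{ contains a complete block of type }j)\ge1/3.\tag{19}$$

*Step 5: the lower bound.* Give type $j$ the law of the first $L_j$ coordinates of the law $Q$ from Lemma 3, built from the functions in (14). Condition on a division for which the event in (19) holds, and select the first complete block of type $j$.

Let $V_i=\hat g(x_i)-h^{-s}E_P[GK((X-x_i)/h)]$. Let $E_i$ denote expectation when the selected block is drawn from $P_i^{\otimes L_j}$ instead, with the other blocks unchanged. The observations remain pairwise independent, with marginal laws at most $2P$. So (4), (14), C2 and C3 give

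$$E_iV_i\ge cq_j\ell_n,\qquad\operatorname{Var}_iV_i\le C/(nh^s).\tag{20}$$

Now use only two types, with $q_0=q_1=1/2$. The sequence is then geometrically mixing. Since $\ell_n\ge\rho\ge(nh^s)^{-1/2}$, (20) gives $E_iV_i^2\le C(E_iV_i)^2$. By Lemma 3 and the Cauchy-Schwarz inequality, the conditional expectation of $D_n$ is at least

$$\lambda\sum_i\pi_i\big\{E_iV_i-n^{-1/2}(E_iV_i^2)^{1/2}\big\}\ge c\,\ell_n.$$

Together with (19), this proves $W_n\ge c\ell_n$.

By (5), $\ell_n/\rho\to\infty$ in cases (b) and (c), and $\ell_n\ge c\rho^{1-(\nu_*-\nu)/s}$ in case (c). Finally, for $k=2$ we have $T_n^{s+1}=nh^{2s}$. Hence $nh^s/T_n^s=T_nh^{-s}\ge n^{1/(s+1)}$, and so $T_n=O(U_n)$. $\square$

**Proof of Corollary 1.** The Fourier transform of $(1-y^2)_+$ on the line is $O((1+t^2)^{-1})$, so the product kernel falls under case (a). For the spherical kernel, put $\nu=1$ in Theorem 1. $\square$

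**Proof of Theorem 2.** The assumptions imply $nh_n^s\ell_n^2\to\infty$. Let $q_j=2^{-j-1}$ for $j\ge0$. Choose $n_1<n_2<\cdots$ increasing so fast that $q_jn_j\ge2$ and

$$\epsilon_{n_j}/q_j\to0,\qquad q_j^2\,n_jh_{n_j}^s\ell_{n_j}^2\to\infty.$$

Use Step 4 above with $L_j=\lfloor q_jn_j/2\rfloor$ for $j\ge1$, and give type $j$ the block law of Step 5 for $n=n_j$. This defines one sequence with the stated stationarity, mixing and independence properties.

By (20) and Chebyshev's inequality, the event $V_i>\epsilon_{n_j}\ell_{n_j}$ has probability tending to one under $E_i$, uniformly in $i$ and in the division. Lemma 3 and (19) then give

$$\liminf_j\Pr(D_{n_j}>\epsilon_{n_j}\ell_{n_j})\ge\lambda/3.$$

If $\nu\le\nu_*$, the choice $\epsilon_n=(\rho_n/\ell_n)^{1/2}$ shows that $D_n$ is not $O_p(\rho_n)$. If $\nu>\nu_*$, Lemma 1 gives $D_n=O_p(\rho_n)$. $\square$

**Proof of Corollary 2.** By C3, $c_1\le E\hat f\le c_2$ on $\mathbf X$. Since $\Lambda_n\to0$, Lemma 1 with $G=1$ shows that $c_1/2\le\hat f\le2c_2$ on $\mathbf X$ with probability tending to one. The function $m_n=E\hat g/E\hat f$ is bounded by C2, and

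$$\hat m-m_n=\frac{(\hat g-E\hat g)-m_n(\hat f-E\hat f)}{\hat f}.$$

Lemma 1 now gives the first assertion. If $m\equiv0$, then $E\hat g=0$, so $\sup_{\mathbf X}|\hat m|\ge D_n/(2c_2)$ with probability tending to one. Apply Theorem 2 with $2c_2\epsilon_n$ in place of $\epsilon_n$. $\square$
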